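\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nsum}{\textnormal{sum}}
\newcommand{\pt}{\textnormal{pt}}
\newcommand{\rb}{\overline{r}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tensor Robust Principal Component Analysis:\\ Limits of invariant substitutes for the atomic norm}
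\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor Robust Principal Component Analysis (RPCA) with the atomic norm recovers $d\times d\times d$ tensors of bounded coherence, up to Tucker-rank of order $d/\sqrt{\log d}$, from a constant fraction of randomly placed errors. The atomic norm is NP-hard to compute, and we ask whether another norm can give the same guarantee. We consider all norms that are invariant under orthogonal transformations of the three modes. We prove that if such a norm recovers every tensor of bounded coherence and rank at most $d^{2/3+\epsilon}$, then after scaling it agrees with the atomic norm, within a factor of $100$, on all tensors of side length $d^{\Omega(\epsilon)}$. The exponent $2/3$ is optimal.

For tractable invariant norms the limit is $d^{1/2+o(1)}$, assuming the hypergraphic planted clique conjecture, and a semidefinite program attains it. For sums of matricized nuclear norms the limit is of order $d^{1/3}$, unconditionally. We also show that no estimator improves on the order $d/\sqrt{\log d}$. All of these bounds concern the worst case over tensors of bounded coherence.
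\end{abstract}

\section{Introduction}

Robust Principal Component Analysis (RPCA) separates a low-rank signal from gross errors in some of its entries. For matrices, nuclear-norm regularization does this in polynomial time and up to nearly linear rank \cite{CLMW}. For tensors there are many candidate regularizers. The atomic norm is the direct generalization of the nuclear norm, but it is NP-hard to compute \cite{FL}. Its tractable alternatives include sums of nuclear norms of matricizations \cite{HMGW} and sum-of-squares relaxations \cite{BM,KP,PS}.

Given $\Z=\X+\S\in\R^{d\times d\times d}$, with $\X$ low-rank and $\S$ sparse, each choice of a norm $N$ gives a program
\begin{equation}\label{RPCA}
\min_{\X',\S'}\quad N(\X')+\lambda\|\S'\|_{\nsum}\quad\textnormal{subject to:}\quad \X'+\S'=\Z .
\end{equation}
Driggs, Becker and Boyd-Graber \cite{DBB} analyze \eqref{RPCA} for the atomic norm. When two coherence parameters $\mu(\X)$ and $\alpha(\X)$ are bounded, their theorem gives exact recovery from a small constant fraction of randomly placed errors up to Tucker-rank of order $d/\sqrt{\log d}$. There are two natural ways to improve this guarantee. One is to obtain it with a tractable norm, and the other is to remove the logarithm.

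Our main result concerns the first. All the regularizers above are invariant under orthogonal transformations of the modes. We show that among invariant norms, the guarantee of \cite{DBB} nearly determines the regularizer: a norm that achieves it, even only up to rank $d^{2/3+\epsilon}$, approximates the atomic norm within a constant factor on \emph{every} tensor of side length a small power of $d$. We then find the largest rank that tractable invariant norms can reach, under a standard average-case conjecture, and the largest rank that matricization can reach. A variant of our construction shows that no estimator can remove the logarithm.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the results and compares them with earlier work, and Section \ref{sec:proof} proves the main theorem. Section \ref{sec:tract} applies the construction to tractable norms, Section \ref{sec:upper} proves matching recovery guarantees, and Section \ref{sec:log} treats arbitrary estimators.

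\section{Tensor Preliminaries}\label{sec:prelim}

All tensors are real and of order three. We write $\G(x,y,z)=\langle\G,x\otimes y\otimes z\rangle$, and $\X_{(k)}$ is the mode-$k$ matricization of $\X$. The spectral norm $\|\G\|$ is the maximum of $\G(x,y,z)$ over unit vectors. Its dual is the atomic norm $\|\cdot\|_*$, whose unit ball is the convex hull of the unit rank-one tensors. The entrywise $\ell_1$ and $\ell_\infty$ norms are $\|\cdot\|_{\nsum}$ and $\|\cdot\|_{\max}$, and $\PP_\Omega$ sets the entries outside $\Omega$ to zero. The letters $c,C$ denote positive absolute constants, and $c_\rho,C_\rho$ depend only on $\rho$.

We write $\sigma$ for a tensor of independent uniform signs. If its side length is $s$, a net argument \cite{TS} gives
\begin{equation}\label{eq:random}
(\E\|\sigma\|^p)^{1/p}\le C\sqrt{s+p}\qquad(p\ge1).
\end{equation}

\subsection{Coherence}

For $0\ne\X\in\R^{d\times d\times d}$, let $U_k$ be the column space of $\X_{(k)}$, let $r_k=\dim U_k$, and let $P_k$ be the orthogonal projection onto $U_k$. A tensor $\W$ is \emph{dual} to $\X$ if $\W\in U_1\otimes U_2\otimes U_3$, $\|\W\|=1$ and $\langle\W,\X\rangle=\|\X\|_*$. As in \cite{DBB,YZ}, put
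\[
\rb(\X)=\sqrt{\frac{r_1r_2+r_1r_3+r_2r_3}{3}},\qquad
\mu(\X)=\max_{k,i}\frac{d}{r_k}\|P_ke_i\|^2,\qquad
\alpha(\X)=\sqrt{\frac{d^3}{\rb(\X)}}\,\min_{\W}\|\W\|_{\max}.
\]
The minimum is over the duals of $\X$. Duals need not be unique, and the guarantee of \cite{DBB} needs only one with small entries. We study the class
\[
\CC_r=\{\X\ne0:\ \rb(\X)\le r,\ \mu(\X)\le30,\ \alpha(\X)\le30\}.
\]

\subsection{Invariant Norms}

A norm $N$ on $\R^{d\times d\times d}$ is \emph{invariant} if $N((O_1,O_2,O_3)\cdot\X)=N(\X)$ for all orthogonal matrices $O_k$, where $O_k$ acts on mode $k$. We always scale $N$ so that unit rank-one tensors have norm one; this only rescales $\lambda$. By isometric embedding, $N(\T)$ is well defined for every tensor $\T$ whose modes are Euclidean spaces of dimension at most $d$.

Every contraction is an average of orthogonal matrices. Hence \emph{applying a contraction, such as an orthogonal projection, to a mode does not increase $N$}. It follows that $\|\T\|\le N(\T)\le\|\T\|_*$, and the same holds for the dual norm $N^*$.

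We say that $N$ has a \emph{gap at size $m$} if $N(\Y)<\|\Y\|_*/100$ for some $\Y\in\R^{m\times m\times m}$. This forces $m\ge2$.

\subsection{Tight Triples}

It is convenient to describe atomic decompositions by random vectors, each taking finitely many values. A random triple $(x,y,z)$ of unit vectors is \emph{tight} if some $\W$ with $\|\W\|\le1$ satisfies $\W(x,y,z)=1$ almost surely. We call $\W$ a \emph{certificate}, and $\E\,x\otimes y\otimes z$ the \emph{mean} of the triple. The mean has atomic norm one. Conversely, every $\Y\in\R^{m\times m\times m}$ with $\|\Y\|_*=1$ is the mean of a tight triple with at most $m^3$ values, by Carath\'eodory's theorem applied in a supporting hyperplane at $\Y$.

\begin{lemma}\label{lem:tight}
\textup{(a)} If $(x,y,z)$ is tight, the column spaces of its mean are the spans of the values of $x$, of $y$ and of $z$.

\textup{(b)} Let $i,j,k$ be random indices such that $(x,y,z)$ is tight conditionally on each value of $(i,j,k)$. Then $(x\otimes e_j\otimes e_k,\ y\otimes e_k\otimes e_i,\ z\otimes e_i\otimes e_j)$ is tight.
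\end{lemma}

\begin{proof}
(a) Let $\T$ be the mean and $\W$ a certificate. The vector $\W(\cdot,y,z)$ has norm at most one and inner product one with $x$, so it equals $x$. Thus $\T_{(1)}\W_{(1)}^\top=\E\,xx^\top$, and the column space of $\T_{(1)}$ contains the values of $x$. The reverse inclusion is clear, and the other modes are alike.

(b) Let $\W_{ijk}$ be the conditional certificates, taken to be zero for values that do not occur. Define $\W(a,b,c)=\sum_{i,j,k}\W_{ijk}(a_{jk},b_{ki},c_{ij})$, where $a_{jk},b_{ki},c_{ij}$ are the blocks of $a,b,c$. This form equals one on the new triple. It is at most $\sum_{i,j,k}\|a_{jk}\|\|b_{ki}\|\|c_{ij}\|\le\|a\|\|b\|\|c\|$, because $\tr(ABC)\le\|A\|_F\|B\|_F\|C\|_F$.
\end{proof}

In (b) some of the indices may be constant, and we then omit them. The blockwise estimate is the one that underlies multiplicativity of the spectral norm for nonnegative tensors \cite{ZCH}.

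\section{Main Results}\label{sec:main}

We say that \eqref{RPCA} \emph{recovers} $(\X,\S)$ if this pair is its unique minimizer. We say that $N$ \emph{fails} on $(\X,\S)$ if the pair is not a minimizer for any $\lambda>0$.

\begin{theorem}\label{main}
Let $N$ be an invariant norm on $\R^{d\times d\times d}$ with a gap at size $m$. Let $0<\rho\le1$ and
\[
500\,m^{270}\rho^{-1/3}d^{2/3}\le r\le d/4 .
\]
Then there is a tensor $\X\in\CC_r$ such that $N$ fails on $(\X,\S)$ for every $\S$ with at least $\rho d^3$ nonzero entries.
\end{theorem}

Fix $\rho$ and $\epsilon\in(0,1/3)$, and let $d$ be large. Suppose that an invariant norm $N$ recovers each member of $\CC_{d^{2/3+\epsilon}}$ from even one corruption of density at least $\rho$, with $\lambda$ tuned to the instance. Theorem \ref{main} then gives
\[
\tfrac1{100}\|\Y\|_*\le N(\Y)\le\|\Y\|_*\qquad\text{for all $\Y$ of side length at most $d^{\epsilon/300}$}.
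\]
In particular $N^*$ approximates the spectral norm of these tensors within a constant factor, a task known to be hard under worst-case assumptions on 3-SAT \cite{HM}. We have not optimized the numbers $100$ and $270$.

Tractable norms stop earlier. Call a sequence $(N_d)$ of invariant norms \emph{tractable} if a polynomial-time algorithm, given $\G\in\{0,\pm1\}^{d\times d\times d}$, returns a number between $N_d^*(\G)$ and $2N_d^*(\G)$. This holds whenever $N_d$ itself can be evaluated in time polynomial in the input length and the number of bits of accuracy \cite{FLdual}.

We use the following weak form of the \emph{hypergraphic planted clique (HPC) conjecture} \cite{LZ,ZX}. Fix $\delta\in(0,1/2)$, and consider testing a uniformly random 3-uniform hypergraph on $v$ vertices against the same model with a clique planted on $\lfloor v^{1/2-\delta}\rfloor$ random vertices. The conjecture is that no polynomial-time test has both error probabilities tending to zero along an infinite sequence of values of $v$.

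\begin{theorem}\label{thm:tract}
Fix $0<\rho\le1$.
\begin{enumerate}
\item[\textup{(a)}] Let $N$ be an invariant norm with $N(\T)\le\max_k\|\T_{(k)}\|_*$ for all $\T$, and let $C_\rho d^{1/3}\le r\le d/4$. There is $\X\in\CC_r$ such that $N$ fails on $(\X,\S)$ for every $\S$ with at least $\rho d^3$ nonzero entries.
\item[\textup{(b)}] Assume the HPC conjecture. Let $(N_d)$ be tractable and fix $\epsilon\in(0,1/2)$. For all large $d$ there is $\X\in\CC_{d^{1/2+\epsilon}}$ with the following property. If $\S$ has any given support of size at least $\rho d^3$ and independent uniform signs, then $N_d$ fails on $(\X,\S)$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Part (a) covers matrix RPCA on any matricization, and the sum of nuclear norms with any weights. The next theorem shows that all three exponents are attained. The norms in it are defined in Section \ref{sec:upper}.

\begin{theorem}\label{thm:upper}
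Fix $0<\rho<1/2$ and let $d$ be large. There are invariant norms $N_{[s]}$, $1\le s\le d$, and $N_{\pt}$ such that $N_{[d]}$ is the average of the three matricized nuclear norms, $N_{[s]}$ has a gap at size $s$ for all $s\ge C$, and $N_{\pt}$ is tractable. Suppose that
\[
\mu(\X)\rb(\X)\le c_\rho\, d^{2/3}s^{-1/3}\ \text{ if }N=N_{[s]},\qquad
\mu(\X)\rb(\X)\le c_\rho\, d^{1/2}(\log d)^{-1/6}\ \text{ if }N=N_{\pt}.
\]
Let $\Omega$ be uniform among the sets of $\lfloor\rho d^3\rfloor$ entries. Then, for a value of $\lambda$ that depends only on $N$, with probability at least $1-2d^{-3}$ the program \eqref{RPCA} recovers $(\X,\S)$ for every $\S$ supported in $\Omega$.
\end{theorem}

\begin{theorem}\label{thm:log}
Fix $0<\rho<1/2$, let $r\ge C_\rho d/\sqrt{\log d}$, and let $\Omega$ be as in Theorem \ref{thm:upper}. For every estimator there are $\X\in\CC_r$ and a tensor $\mathcal E$ without zero entries such that, given $\X+\PP_\Omega\mathcal E$, the estimator returns $\X$ with probability $o(1)$ as $d\to\infty$.
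\end{theorem}

For fixed $\rho\in(0,1/2)$, the following table gives the largest $r$ at which the best method of each kind recovers each member of $\CC_r$ with high probability.
\begin{center}
\begin{tabular}{lc}
\toprule
Method & Largest rank\\
\midrule
Weighted sums of matricized nuclear norms & $\Theta(d^{1/3})$\\
Tractable invariant norms, assuming the HPC conjecture & $d^{1/2+o(1)}$\\
Invariant norms with a gap at a fixed size $m\ge C$ & $\Theta(d^{2/3})$\\
The atomic norm, or an arbitrary estimator & $\Theta(d/\sqrt{\log d})$\\
\bottomrule
\end{tabular}
\end{center}
For small $\rho$, recovery in the last row is the guarantee of \cite{DBB}; we give a short proof for all $\rho<1/2$ in Section \ref{sec:upper}. Guan, Jiang and Li \cite{GJL} extend that guarantee to all orders and weaken its hypotheses, again for the atomic norm.

The closest lower bounds are those of Chen \cite{Chen} for matrix RPCA. He shows that standard incoherence is needed statistically and that, assuming planted clique is hard, joint incoherence is needed computationally. His computationally hard matrices violate joint incoherence, and once it is assumed a tractable norm reaches nearly linear rank. The parameter $\alpha$ is the tensor version of joint incoherence, and our examples have $\alpha\le30$. Theorem \ref{thm:upper} makes no assumption on $\alpha$. Thus, in the first three rows of the table, a bound on $\alpha$ does not improve the exponent at all. On the other hand, Chen's bound applies to all polynomial-time algorithms, while Theorem \ref{thm:tract} applies to programs of the form \eqref{RPCA}.

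Mu et al.\ \cite{MHWG} show that the sum of nuclear norms is suboptimal for recovery from Gaussian measurements. For RPCA, Huang et al.\ \cite{HMGW} obtain rank $d/\log^2d$ for this norm under an additional incoherence condition on the singular vectors of the matricizations. The comparison in \cite{DBB} between that bound and theirs gives a logarithmic advantage to the atomic norm. Theorem \ref{thm:tract}(a) shows that under the hypotheses of \cite{DBB} alone the advantage is $d^{2/3-o(1)}$. Finally, degree-four sum-of-squares programs can replace the atomic norm in completing tensors with orthogonal or random components \cite{KP,PS}. Our bounds concern the worst case over $\CC_r$ and do not conflict with those results.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We build a small tensor $\T$ that contains a block $\T_0$, and whose dual tensor vanishes on that block and on all blocks that share two modes with it. Deleting $\T_0$ therefore cannot decrease the atomic norm. We show that if $N$ has a gap, then deleting $\T_0$ does decrease $N$ for some such $\T$. The zero pattern of the dual lets us place $\T_0$ on very few entries of a member of $\CC_r$. The program \eqref{RPCA} then prefers to treat $\T_0$ as an error.

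\subsection{Constructing the Small Tensor}

Let $\xi_1,\xi_2,\xi_3,u_1,u_2,u_3$ be jointly distributed random unit vectors such that the three triples
\[
(u_1,\xi_2,\xi_3),\qquad(\xi_1,u_2,\xi_3),\qquad(\xi_1,\xi_2,u_3)
\]
are tight. Let $\T_1,\T_2,\T_3$ be their means, and let $\T_0=\E\,u_1\otimes u_2\otimes u_3$. Let $F_k$ and $L_k$ be the spans of the values of $\xi_k$ and $u_k$, regarded as mutually orthogonal spaces. We call
\[
\T=\T_0+2(\T_1+\T_2+\T_3)\ \in\ (F_1\oplus L_1)\otimes(F_2\oplus L_2)\otimes(F_3\oplus L_3)
\]
a \emph{tetrahedral tensor}, since the six vectors and four triples are arranged like the edges and faces of a tetrahedron. It has \emph{size $n$} if all six spaces have dimension at most $n$.

\begin{lemma}\label{lem:dual}
A tetrahedral tensor has column spaces $F_k\oplus L_k$. It has a dual $\G$ that vanishes whenever two of its arguments lie in the spaces $L_k$.
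\end{lemma}

\begin{proof}
Let $\W_1,\W_2,\W_3$ be certificates for the three triples, placed in the same blocks as $\T_1,\T_2,\T_3$. Put $\G=\frac{\sqrt3}{2}(\W_1+\W_2+\W_3)$. Consider three unit vectors whose components in $L_k$ and $F_k$ have norms $\ell_k=\sin\theta_k$ and $f_k=\cos\theta_k$. Let $t=\cos(\theta_2+\theta_3)$, so that $0\le f_2f_3\le(1+t)/2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:W}
(\ell_1f_2f_3+f_1\ell_2f_3+f_1f_2\ell_3)^2\le (f_2f_3)^2+\sin^2(\theta_2+\theta_3)\le\frac{(1+t)^2}{4}+1-t^2\le\frac43 .
\end{equation}
Hence $\|\G\|\le1$.

Let $\varepsilon$ be an independent uniform sign and put $x_k=(u_k+\sqrt2\,\varepsilon\xi_k)/\sqrt3$. These are unit vectors, and $\G(x_1,x_2,x_3)=\frac{\sqrt3}{2}\cdot3\cdot\frac{2}{3\sqrt3}=1$. The terms of odd degree in $\varepsilon$ have mean zero, so this tight triple has mean $\T/(3\sqrt3)$. The values of $x_k$ span $F_k\oplus L_k$, and Lemma \ref{lem:tight}(a) completes the proof.
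\end{proof}

Inequality \eqref{eq:W}, with equality at $\ell_k^2=1/3$, is the familiar computation of the spectral norm of the W state \cite{WG}.

\subsection{Finding a Block Whose Removal Decreases $N$}

\begin{proposition}\label{prop:rigid}
Let $N$ be an invariant norm with a gap at size $m$. Put $n=m^{90}$ and suppose $2n\le d$. Then some tetrahedral tensor of size $n$ satisfies $N(\T)>N(\T-\T_0)+10^{-3}$.
\end{proposition}

\begin{proof}
Put $\eta=10^{-3}$ and suppose there is no such tensor. Projecting mode one onto $L_1$, and then mode two onto $L_2$, shows that every tetrahedral tensor of size $n$ satisfies
\begin{equation}\label{eq:tetra}
N(\T_0)\le N(\T_0+2\T_1)\le N(\T)\le2N(\T_1)+2N(\T_2)+2N(\T_3)+\eta .
\end{equation}
We deduce that $N(\Y)\ge1/100$ for every $\Y\in\R^{m\times m\times m}$ with $\|\Y\|_*=1$, which contradicts the gap. Let $M=m^8$ and $s_j=(2M)^j$. Since $m\ge2$, we have $s_{10}\le n$.

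\paragraph{Step 1: $N$ is large on matrices.}
For a square matrix $Q$, let $\varphi_k(Q)$ be the value of $N$ on the tensor whose mode $k$ has dimension one and whose only slice is $Q$. In \eqref{eq:tetra} take $u_1=u_2=u_3=1\in\R$ and $\xi_1=\xi_2=\xi_3=e_i$, with $i$ uniform in $\{1,\dots,s_{10}\}$. The three triples are tight, with the identity matrix as certificate. We obtain
\[
1\le2\sum_{k=1}^3\varphi_k(I_{s_{10}}/s_{10})+\eta .
\]
Both our assumption and our goal are unaffected by renumbering the modes, so we may assume that the term $k=1$ is largest. Put $c_j=\varphi_1(I_{s_j}/s_j)$. Then
\begin{equation}\label{eq:ends}
c_0=1,\qquad c_{10}\ge(1-\eta)/6 .
\end{equation}
If $Q$ has order at most $s_j$, pad it with zeros to that order. The average of $OQO^\top$ over orthogonal $O$ is $(\tr Q)I_{s_j}/s_j$, so
\begin{equation}\label{eq:trace}
\varphi_1(Q)\ge c_j\tr Q .
\end{equation}

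\paragraph{Step 2: Making a tensor and its transpose both small.}
We construct a tight triple $(x,y,z)$ in dimension at most $M$ such that
\begin{equation}\label{eq:both}
N(\E\,x\otimes y\otimes z)\le6N(\Y)+\eta,\qquad N(\E\,x\otimes z\otimes y)\le N(\Y).
\end{equation}
Write $\Y$ as the mean of a tight triple $(a_1,a_2,a_3)$ that is a function of a random index $J\in\mathbb Z/R\mathbb Z$, where $R\le m^3$. Given $J$, draw $(i_1,i_2,i_3)$ uniformly subject to $i_1+i_2+i_3=J$. Each pair of these indices is independent of $J$, while all three determine $J$. Put
\[
\xi_k=a_k\otimes e_{i_k},\qquad
u_1=a_1\otimes e_{i_2}\otimes e_{i_3},\quad
u_2=a_2\otimes e_{i_3}\otimes e_{i_1},\quad
u_3=a_3\otimes e_{i_1}\otimes e_{i_2}.
\]
These vectors have dimension at most $m^7$. The triple $(u_1,\xi_2,\xi_3)$ carries only the labels $i_2,i_3$, each in two modes. Conditioning on them does not change the law of $(a_1,a_2,a_3)$. So this triple is tight by Lemma \ref{lem:tight}(b), and $\T_1$ is an average of isometric copies of $\Y$. The other two triples are alike. By \eqref{eq:tetra}, $N(\T_0)\le6N(\Y)+\eta$.

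Let $(a_1',a_2',a_3')$ be an independent copy of $(a_1,a_2,a_3)$, and set
\[
(x,y,z)=(u_1\otimes a_1',\ u_2\otimes a_3',\ u_3\otimes a_2').
\]
Given $(i_1,i_2,i_3)$ the vectors $a_k$ are constant, so $(a_1\otimes a_1',a_2\otimes a_3',a_3\otimes a_2')$ is conditionally tight. By Lemma \ref{lem:tight}(b), $(x,y,z)$ is tight. Conditioning on the $a_k'$ shows that $\E\,x\otimes y\otimes z$ is an average of isometric copies of $\T_0$. Conditioning on the $u_k$ shows that $\E\,x\otimes z\otimes y$ is an average of isometric copies of $\Y$. This proves \eqref{eq:both}.

\paragraph{Step 3: Comparing $\Y$ with matrices.}
Fix $0\le j\le9$ and let $i$ be uniform in $\{1,\dots,s_j\}$, independent of $(x,y,z)$. Define a new tetrahedral tensor by
\[
u_1=1\in\R,\qquad u_2=u_3=y,\qquad \xi_1=x\otimes e_i,\qquad \xi_2=\xi_3=z\otimes e_i .
\]
It has size $Ms_j\le n$. The triple $(u_1,\xi_2,\xi_3)$ is tight because $\xi_2=\xi_3$. The other two are $(x\otimes e_i,y,z\otimes e_i)$ and $(x\otimes e_i,z\otimes e_i,y)$, which are tight by Lemma \ref{lem:tight}(b).

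Conditioning on $z$ gives $N(\T_1)\le c_j$. Conditioning on $i$ and using \eqref{eq:both} gives $N(\T_2)+N(\T_3)\le7N(\Y)+\eta$. The tensor $\T_0+2\T_1$ has the single slice
\[
(\E\,yy^\top)\oplus(2\,\E\,\xi_2\xi_2^\top),
\]
which has trace $3$ and order at most $M+Ms_j\le s_{j+1}$. Now \eqref{eq:tetra} and \eqref{eq:trace} yield
\[
3c_{j+1}\le2c_j+14N(\Y)+3\eta .
\]
By induction, $c_j\le(2/3)^j+14N(\Y)+3\eta$ for $j\le10$. Comparing with \eqref{eq:ends},
\[
14N(\Y)\ge0.1665-0.018-0.003>0.14 . \qedhere
\]
\end{proof}

\subsection{Constructing $\X$}

We spread the spaces $F_k$ over many coordinates and concentrate the spaces $L_k$ on few. We then add an auxiliary tensor of rank about $r/2$. The lemma allows a small error in the zero pattern of the dual, for use in Section \ref{sec:log}.

\begin{lemma}\label{lem:embed}
Let $12n^3\le r\le d/4$ and $\beta=\lceil n^2d/r\rceil$. Let $\T$ have column spaces $F_k\oplus L_k$, where each summand has a given orthonormal basis of at most $n$ vectors. Suppose $\T$ has a dual $\G$ whose coefficients with two or more indices in the spaces $L_k$ are at most $d^{-3/2}$ in absolute value.

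Then there are an embedding $\iota$ into $\R^{d\times d\times d}$, isometric in each mode, and a tensor $\D$ with $\|\D\|_*\le r$, such that $\iota\T+t\D\in\CC_r$ for every $t>0$. In each mode, $\iota$ maps the basis vectors to normalized indicators of disjoint sets, of size at least $d/(12n)$ for $F_k$ and exactly $\beta$ for $L_k$. The tensor $\D$ uses none of these coordinates.
\end{lemma}

\begin{proof}
Let $q$ be the power of two in $(d/6,d/3]$, and choose three disjoint groups of $q$ coordinates. Embed $F_k$ in the first group using sets of size $\lfloor q/n\rfloor\ge d/(12n)$. Embed $L_k$ in the second, which is possible because $n\beta\le2n^3d/r\le d/6$.

Let $r'=\lfloor r/2\rfloor\le q$. In the third group, let $b_1,\dots,b_{r'}$ be normalized indicators of disjoint sets of size $\lfloor q/r'\rfloor\ge d/(6r)$. Let $h_1,\dots,h_{r'}$ be distinct columns of a normalized Hadamard matrix of order $q$ on the same group. Put
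\[
\D=\sum_{l=1}^{r'}b_l\otimes h_l\otimes h_l,\qquad \X=\iota\T+t\D,\qquad \W=\iota\G+\D .
\]
The column spaces of $\X$ are the direct sums of those of $\iota\T$ and $\D$. Hence $r/3\le r_k\le r'+2n\le r$. On the three groups, $\|P_ke_i\|^2$ is at most $12n/d$, $1/\beta$ and $6r/d$, respectively. Each is at most $6r/d$, so $\mu(\X)\le18$.

The tensors $\iota\G$ and $\D$ have spectral norm one and use disjoint coordinates in every mode, so $\|\W\|=1$. Also $\langle\W,\X\rangle=\|\T\|_*+tr'\ge\|\X\|_*$. Thus $\W$ is dual to $\X$. The entries of $\D$ are at most $\sqrt{6r/d}\cdot6/d$ in absolute value. The entries of $\iota\G$ with zero, one, and at least two indices in the second group are at most
\[
(12n/d)^{3/2},\qquad \beta^{-1/2}\cdot12n/d,\qquad d^{-3/2},
\]
respectively. All four bounds are at most $15\sqrt{r/d^3}$. Therefore $\alpha(\X)\le15\sqrt3<30$.
\end{proof}

\subsection{Ruling Out Every $\lambda$}

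\begin{proposition}\label{prop:fail}
Let $N$ be an invariant norm with a gap at size $m$, and let $12m^{270}\le r\le d/4$. There is $\X\in\CC_r$ such that $N$ fails on $(\X,\S)$ whenever some nonempty subset $\Gamma$ of the support of $\S$ satisfies
\begin{equation}\label{eq:fail}
\frac{N(\PP_\Gamma\sgn\S)}{|\Gamma|}<10^{-4}\Big(\frac{r}{m^{270}d}\Big)^{3/2}.
\end{equation}
\end{proposition}

\begin{proof}
Take $\T$ from Proposition \ref{prop:rigid}, with $n=m^{90}$. By Lemmas \ref{lem:dual} and \ref{lem:embed}, the tensor $\X=\iota\T+10^{-4}r^{-1}\D$ lies in $\CC_r$. Let $\Delta=\iota\T_0$. Since $N(\D)\le r$,
\[
N(\X)-N(\X-\Delta)\ge N(\T)-N(\T-\T_0)-2\cdot10^{-4}>8\cdot10^{-4}.
\]
The tensor $\Delta$ has at most $(n\beta)^3$ nonzero entries and $\|\Delta\|_F\le1$. Hence $\|\Delta\|_{\nsum}\le(2n^3d/r)^{3/2}$.

Suppose $(\X,\S)$ is a minimizer for some $\lambda$. Comparing it with $(\X-\Delta,\S+\Delta)$ gives $\lambda\|\Delta\|_{\nsum}>8\cdot10^{-4}$, so $\lambda$ exceeds the right side of \eqref{eq:fail}. Now let $\HH=\PP_\Gamma\sgn\S$. Comparing with $(\X+t\HH,\S-t\HH)$ for small $t>0$ gives $\lambda|\Gamma|\le N(\HH)$. These two bounds contradict \eqref{eq:fail}.
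\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Some mode-one fiber contains at least $\rho d$ nonzero entries of $\S$. Let $\Gamma$ be their positions. Then $\PP_\Gamma\sgn\S$ has rank one, so the left side of \eqref{eq:fail} equals $|\Gamma|^{-1/2}\le(\rho d)^{-1/2}$. The right side is at least $10^{-4}\,500^{3/2}(\rho d)^{-1/2}$, which is larger.
\end{proof}

\section{Lower Bounds for Tractable Norms}\label{sec:tract}

To prove Theorem \ref{thm:tract}, we apply Proposition \ref{prop:fail} with $\Gamma$ equal to the whole support $\Omega$ of $\S$.

\subsection{Matricization}\label{sec:mat}

By \eqref{eq:random} there is a sign tensor $\Y$ of side length $m$ with $\|\Y\|\le C\sqrt m$. It satisfies
\begin{equation}\label{eq:gap}
\|\Y\|_*\ge\|\Y\|_F^2/\|\Y\|\ge m^{5/2}/C,\qquad \|\Y_{(k)}\|_*\le\sqrt m\,\|\Y\|_F=m^2 .
\end{equation}
So every norm in Theorem \ref{thm:tract}(a) has a gap at some size $m_0$ that is an absolute constant. Such a norm also satisfies $N(\sgn\S)\le\sqrt{d|\Omega|}$, so the left side of \eqref{eq:fail} is at most $\rho^{-1/2}d^{-1}$. Part (a) follows with $C_\rho=500\,m_0^{270}\rho^{-1/3}$. \qed

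\subsection{Arbitrary Tractable Norms}

The next lemma is the $\ell\ell^*$ estimate of Figiel and Tomczak-Jaegermann \cite{FT} and Pisier, in a form adapted to our symmetry. We use Pisier's inequality \cite[Ch.~14]{MS}: if $f$ is a function of independent uniform signs $(\sigma_i)$ with values in a normed space $V$ of finite dimension, then
\[
\Big(\E\Big\|\sum_i\sigma_i\,\E[\sigma_if]\Big\|_V^2\Big)^{1/2}\le C\log(1+\dim V)\,\big(\E\|f\|_V^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:pisier}
For $d\ge2$, every invariant norm satisfies $\E N(\sigma)\cdot\E N^*(\sigma)\le Cd^3\log d$.
\end{lemma}

\begin{proof}
Let $f(\sigma)$ be the subgradient of $N$ at $\sigma$ of least Frobenius norm. Then $N^*(f)\le1$ and $\langle f,\sigma\rangle=N(\sigma)$. The map $f$ commutes with signed permutations of each mode, and so does the $d^3\times d^3$ matrix $A=\E f\sigma^\top$. The sign changes force $A$ to be diagonal, and the permutations force it to be scalar. Its trace is $\E N(\sigma)$. Hence $\sum_i\sigma_i\E[\sigma_if]=A\sigma=d^{-3}(\E N(\sigma))\sigma$. Apply Pisier's inequality with the norm $N^*$.
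\end{proof}

\begin{lemma}\label{lem:hpc}
Assume the HPC conjecture. Let $(N_d)$ be tractable, and let $\delta=1/L$ for an integer $L\ge2$. For all large $d$, we have $\E N_d^*(\sigma)\ge d^{3/4-\delta}$, and $N_d$ has a gap at size $\lfloor d^\delta\rfloor$.
\end{lemma}

\begin{proof}
Split the vertices of a hypergraph on $3s$ vertices into three fixed parts of size $s$. Let $\G\in\{\pm1\}^{s\times s\times s}$ record which triples with one vertex in each part are edges. Without a clique, $\G$ has independent uniform signs. With a planted clique of size $\kappa\to\infty$, each part contains at least $\kappa/4$ clique vertices with probability $1-o(1)$. On that event $N_d^*(\G)\ge\|\G\|\ge(\kappa/4)^{3/2}$ for every $d\ge s$, where $\G$ is padded with zeros. Both tests below report a clique when their statistic is at least $(\kappa/4)^{3/2}$, so they miss it with probability $o(1)$.

Suppose $\E N_d^*(\sigma)<d^{3/4-\delta}$ for infinitely many $d$. Take $s=d$ and $\kappa=\lfloor(3d)^{1/2-\delta/3}\rfloor$, and use the computed estimate of $N_d^*(\G)$ as the statistic. The threshold has order $d^{3/4-\delta/2}$. By Markov's inequality, false alarms have probability $o(1)$ along these $d$, contrary to the conjecture.

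Suppose instead that for infinitely many $d$ there is no gap at size $s=\lfloor d^\delta\rfloor$. For such $d$, if $\T'$ is the $s\times s\times s$ corner of a tensor $\T$, then
\[
\langle\G,\T\rangle\le\|\G\|\,\|\T'\|_*\le100\|\G\|N_d(\T')\le100\|\G\|N_d(\T).
\]
Thus $N_d^*(\G)\le100\|\G\|$. Take $\kappa=\lfloor(3s)^{2/5}\rfloor$. As the statistic, use the least of the estimates of $N_d^*(\G)$ over the polynomially many $d$ with $s^L\le d<(s+1)^L$. For infinitely many $s$ its mean without a clique is $O(\sqrt s)$, by \eqref{eq:random}. The threshold has order $s^{3/5}$, so this too contradicts the conjecture.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tract}(b)]
Choose $\delta=1/L\le\epsilon/1000$, and put $m=\lfloor d^\delta\rfloor$ and $r=d^{1/2+\epsilon}$. By Lemma \ref{lem:hpc}, Proposition \ref{prop:fail} applies for large $d$. The right side of \eqref{eq:fail} is at least $10^{-4}d^{-3/4+\epsilon}$. Jensen's inequality and Lemmas \ref{lem:pisier} and \ref{lem:hpc} give
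\[
\E N_d(\sgn\S)=\E N_d(\PP_\Omega\sigma)\le\E N_d(\sigma)\le Cd^{9/4+\delta}\log d .
\]
By Markov's inequality, the left side of \eqref{eq:fail} is at most $\rho^{-1}d^{-3/4+2\delta}$ with probability $1-o(1)$. For large $d$ this is less than the right side.
\end{proof}

\section{Matching Recovery Guarantees}\label{sec:upper}

\subsection{A Family of Invariant Norms}

We use the following compact sets $\KK$ of positive semidefinite operators of trace one on $\R^d\otimes\R^d$.
\begin{itemize}
\item $\KK_{[s]}$ consists of the operators $zz^\top$, where the unit vector $z$ has rank at most $s$ as a $d\times d$ matrix.
\item $\KK_{\pt}$ consists of all such operators $Q$ that equal their partial transpose: $Q_{(j,k),(j',k')}=Q_{(j,k'),(j',k)}$.
\end{itemize}
Each contains $\KK_{[1]}$. Moreover, if $Q\in\KK$ and $A,B\in\R^{d\times d}$, then $(A\otimes B)Q(A\otimes B)^\top$ is a nonnegative multiple of a member of $\KK$. It follows that
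\[
\nu_k(\G)=\max_{Q\in\KK}\big(\tr\G_{(k)}Q\G_{(k)}^\top\big)^{1/2}
\]
is an invariant norm with $\|\G\|\le\nu_k(\G)\le\|\G_{(k)}\|$. Let $N_k$ be its dual and put $N=(N_1+N_2+N_3)/3$. This defines $N_{[s]}$ and $N_{\pt}$. The latter is a version of the degree-four relaxations in \cite{HSS,PS}.

The norm $N_{[1]}$ is the atomic norm. On tensors of side length $s$, the set $\KK_{[s]}$ gives $\nu_k(\G)=\|\G_{(k)}\|$, and hence $N_k(\Y)=\|\Y_{(k)}\|_*$. This identifies $N_{[d]}$, and by \eqref{eq:gap} it shows that $N_{[s]}$ has a gap at size $s$ for $s\ge C$. For $\KK_{\pt}$, the quantity $\nu_k(\G)^2$ is the value of a semidefinite program. Since
\[
N^*(\G)=\min\Big\{\max_k\nu_k(\G_k):\ \G_1+\G_2+\G_3=3\G\Big\},
\]
the ellipsoid method shows that $N_{\pt}$ is tractable.

Let $p=\lceil3\log d\rceil$, and write $\|\cdot\|_{L_p}$ for the $L_p$ norm of a random variable.

\begin{lemma}\label{lem:omega}
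For each $k$ we have $\|\nu_k(\sigma)\|_{L_p}\le\omega$, where $\omega=C\sqrt{sd}$ for $\KK_{[s]}$ and $\omega=Cd^{3/4}(\log d)^{1/4}$ for $\KK_{\pt}$.
\end{lemma}

\begin{proof}
A matrix of rank at most $s$ and unit Frobenius norm has nuclear norm at most $\sqrt s$. So $\nu_k(\sigma)\le\sqrt s\,\|\sigma\|$ for $\KK_{[s]}$, and \eqref{eq:random} applies.

For $\KK_{\pt}$ we follow the idea of \cite{HSS}. Let $A_1,\dots,A_d$ be the mode-$k$ slices of $\sigma$. The partial transpose of $\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top$ is the symmetric operator $M_i:B\mapsto A_iB^\top A_i$. Hence $\nu_k(\sigma)^2\le\|\sum_iM_i\|$. The $M_i$ are independent, $\E M_i=I$, and $\|M_i\|\le\|A_i\|^2\le\|\sigma\|^2$. For fixed symmetric matrices of order at most $e^p$ and independent uniform signs $\varepsilon_i$, the noncommutative Khintchine inequality \cite{LPP} bounds the $L_p$ norm of $\|\sum_i\varepsilon_iM_i\|$ by $C\sqrt p\,\|\sum_iM_i^2\|^{1/2}$. With symmetrization and \eqref{eq:random}, this gives
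\[
\big\|\nu_k(\sigma)^2\big\|_{L_p}\le d+C\sqrt{pd}\,\big\|\|\sigma\|^2\big\|_{L_p}\le Cd^{3/2}\sqrt{\log d}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\gamma=\mu(\X)\rb(\X)/d$, $\tau=1-2\rho$ and $\lambda=1/(400\omega)$. In both cases $\omega\ge\sqrt d$, and the hypothesis has the form $\gamma\le c_\rho\omega^{-2/3}$.

\paragraph{Growth of $N$.}
We use a decomposability argument like those for the atomic norm in \cite{GJL,YZ}. With $P_k^\perp=I-P_k$, define the mutually orthogonal projections
\[
\Pi_1=P_1^\perp\otimes P_2^\perp\otimes I,\qquad
\Pi_2=P_1\otimes P_2^\perp\otimes P_3^\perp,\qquad
\Pi_3=P_1^\perp\otimes P_2\otimes P_3^\perp,
\]
and let $\PP_\X=I-\Pi_1-\Pi_2-\Pi_3$. In the semidefinite order, $\PP_\X$ is at most $I\otimes P_2\otimes P_3+P_1\otimes I\otimes P_3+P_1\otimes P_2\otimes I$. So its diagonal entries are at most $3\gamma^2$.

Choose $\G_k$ with $\nu_k(\G_k)\le1$ and $\langle\G_k,\X\rangle=N_k(\X)$. After projecting, we may assume $\G_k\in U_1\otimes U_2\otimes U_3$. Since $\|\G_k\|\le1$, and $r_1r_2r_3\le\rb^3$ by the AM-GM inequality,
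\begin{equation}\label{eq:max}
\|\G_k\|_{\max}\le\prod_{l=1}^3\big(\mu(\X) r_l/d\big)^{1/2}\le\gamma^{3/2}\le\lambda\tau/2
\end{equation}
when $c_\rho$ is small.

Let $\HH=\Pi_k\HH$ and $\nu_k(\HH)\le1$. We claim that $\nu_k(\G_k+\HH)\le1$. The two tensors have orthogonal column spaces in mode $k$ and in mode $k+1$, counted cyclically. Let $P$ denote $P_{k+1}$ acting on the product of the two modes other than $k$. For $Q\in\KK$, orthogonality in mode $k$ removes the cross terms from $\tr(\G_k+\HH)_{(k)}Q(\G_k+\HH)_{(k)}^\top$. In the two remaining terms, $Q$ may be replaced by $PQP$ and by $P^\perp QP^\perp$. These are nonnegative multiples of members of $\KK$, so the sum is at most $\tr PQP+\tr P^\perp QP^\perp=1$. This proves the claim.

Testing $\X+\Delta$ against $\G_k+\HH$ and optimizing over $\HH$ gives
\begin{equation}\label{eq:growth}
N_k(\X+\Delta)\ge N_k(\X)+N_k(\Pi_k\Delta)-\tfrac{\lambda\tau}{2}\|\Delta\|_{\nsum}.
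\end{equation}

\paragraph{The random support.}
First let the indicators $\delta_i$ of the entries of $\Omega$ be independent with mean $\rho$. For every $\S$ supported in $\Omega$,
\[
\|\S-\Delta\|_{\nsum}-\|\S\|_{\nsum}\ge\|\Delta\|_{\nsum}-2\|\PP_\Omega\Delta\|_{\nsum}
=\tau\|\Delta\|_{\nsum}-2\sum_i(\delta_i-\rho)|\Delta_i| .
\]
By \eqref{eq:growth}, moving from $(\X,\S)$ to $(\X+\Delta,\S-\Delta)$ increases the objective by at least
\begin{equation}\label{eq:increase}
\Phi(\Delta)-2\lambda\sum_i(\delta_i-\rho)|\Delta_i|,\qquad\text{where}\quad
\Phi(\Delta)=\frac13\sum_kN_k(\Pi_k\Delta)+\frac{\lambda\tau}{2}\|\Delta\|_{\nsum}.
\end{equation}
This is positive for all $\Delta\ne0$ if $\Xi<1$, where $\Xi=2\lambda\sup_{\Phi(\Delta)\le1}\big|\sum_i(\delta_i-\rho)|\Delta_i|\big|$.

We bound $\Xi$ as in Talagrand's sampling argument for subspaces of $L_1$ \cite{Tal}. Symmetrization replaces $\delta_i-\rho$ by $\sigma_i$, and the contraction principle then replaces $|\Delta_i|$ by $\Delta_i$. Each step costs a factor of at most two in the $L_p$ norm of the supremum \cite[Lem.~6.3 and Thm.~4.12]{LT}. When $\Phi(\Delta)\le1$,
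\[
|\langle\sigma,\Delta\rangle|\le|\langle\PP_\X\sigma,\Delta\rangle|+\sum_k|\langle\sigma,\Pi_k\Delta\rangle|
\le\frac{2}{\lambda\tau}\|\PP_\X\sigma\|_{\max}+3\sum_k\nu_k(\sigma).
\]
Each of the $d^3$ entries of $\PP_\X\sigma$ is a weighted sum of independent signs with variance at most $3\gamma^2$. So $\|\PP_\X\sigma\|_{\max}$ has $L_p$ norm at most $C\gamma\sqrt{\log d}$. With Lemma \ref{lem:omega},
\begin{equation}\label{eq:Xi}
\|\Xi\|_{L_p}\le C\tau^{-1}\gamma\sqrt{\log d}+72\lambda\omega=C\tau^{-1}\gamma\sqrt{\log d}+0.18\le1/e
\end{equation}
for small $c_\rho$. Hence $\mathbb P(\Xi\ge1)\le e^{-p}\le d^{-3}$.

Positivity of \eqref{eq:increase} for all $\Delta\ne0$ is preserved when $\Omega$ shrinks. In the independent model, $\Omega$ is uniform given its size, and $|\Omega|\ge\lfloor\rho d^3\rfloor$ with probability at least $1/2$. So the failure probability for a uniform set of size $\lfloor\rho d^3\rfloor$ is at most $2d^{-3}$. \qed

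\medskip
For the atomic norm $N_{[1]}$ and $\X\in\CC_r$, we may take every $\G_k$ to be a dual with $\|\G_k\|_{\max}\le30/d$. For large $d$ this is at most $\lambda\tau/2$, which replaces \eqref{eq:max}. Only \eqref{eq:Xi} then restricts the rank. So the same proof gives recovery for $r\le c_\rho d/\sqrt{\log d}$, the order stated in \cite{DBB}.

\section{The Logarithm Cannot Be Removed}\label{sec:log}

To prove Theorem \ref{thm:log}, we construct a member of $\CC_r$ with a constant fraction of very sparse slices. Let $F_1=\R^2\oplus\R$ and $L_1=\R$, with components $(x_f,x_a)$ and $x_\ell$. Let $F_2=F_3=\R$ and $L_2=L_3=\R^2$, with components $y_f,z_f$ and $y_\ell,z_\ell$. For $J=\operatorname{diag}(1,-1)$ and $\zeta=d^{-3/2}$, define
\[
g(x,y,z)=x_\ell y_fz_f+\langle x_f,y_\ell\rangle z_f+\langle x_f,z_\ell\rangle y_f+\zeta x_a\langle y_\ell,Jz_\ell\rangle .
\]
Its spectral norm is at most
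\[
h=\max\ (\ell_1f_2f_3+f_1\ell_2f_3+f_1f_2\ell_3+\zeta a\ell_2\ell_3),
\]
where the maximum is over nonnegative unit vectors $(f_1,a,\ell_1)$, $(f_2,\ell_2)$ and $(f_3,\ell_3)$. Fix a maximizer. We have $h\ge2/\sqrt3$, while the expression is at most $1+\zeta$ if some $f_k$ or $\ell_k$ vanishes. So all six are positive for large $d$. Maximality in the first vector then gives $a=\zeta\ell_2\ell_3/h>0$.

Let $\xi$ be uniform on $\{\pm e_1,\pm e_2\}$, let $\chi=\langle\xi,J\xi\rangle\in\{\pm1\}$, and let $\varepsilon_2,\varepsilon_3$ be independent uniform signs. Put
\[
x=(f_1\xi,\ a\chi\varepsilon_2\varepsilon_3,\ \ell_1\varepsilon_2\varepsilon_3),\qquad
y=(f_2\varepsilon_2,\ \ell_2\varepsilon_3\xi),\qquad
z=(f_3\varepsilon_3,\ \ell_3\varepsilon_2\xi).
\]
Then $g(x,y,z)=h$, so this triple is tight with certificate $g/h$. The values of $x,y,z$ span their spaces. By Lemma \ref{lem:tight}(a), the mean $\T$ has full column spaces, and $g/h$ is dual to it. The slice of $\T$ at the coordinate $x_a$ is $a\,\E[\chi\varepsilon_2\varepsilon_3\,y\otimes z]$. It equals $\frac12a\ell_2\ell_3J$ on $L_2\otimes L_3$ and vanishes on the other three blocks.

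Since $\CC_r$ increases with $r$, we may take $r=C_\rho d/\sqrt{\log d}$. Lemma \ref{lem:embed}, with $n=3$, gives $\X\in\CC_r$ and a set $I$ of at least $d/36$ mode-one slices, each with exactly $2\beta^2$ nonzero entries. Here $\beta=\lceil9d/r\rceil$. Call these entries \emph{marked}. Choose $C_\rho$ so that $(\rho/8)^{\beta^2}\ge d^{-1/2}$ for large $d$.

For $v\in\{\pm1\}^I$, let $\X_v$ be obtained by multiplying slice $i\in I$ by $v_i$. This does not change $\rb$, $\mu$ or $\alpha$. Let $\mathcal E_v$ equal $-2\X_v$ on the marked entries and $1$ elsewhere. Draw $v$ uniformly, and let $\Z=\X_v+\PP_\Omega\mathcal E_v$. The unmarked entries of $\Z$ do not depend on $v$, and a marked entry is negated exactly when it lies in $\Omega$.

Call a slice in $I$ \emph{balanced} if $\Omega$ contains exactly half of its marked entries, and let $B$ be the number of balanced slices. In a balanced slice we may negate $v_i$ and complement $\Omega$ within the marked entries. This changes neither $\Z$, nor $|\Omega|$, nor the set of balanced slices. Since $(v,\Omega)$ is uniform, any estimator returns $\X_v$ with probability at most $\E\,2^{-B}$.

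Reveal the $o(d^3)$ marked entries one at a time. For large $d$, each lies in $\Omega$ with conditional probability between $\rho/2$ and $3/4$. So, given the earlier slices, each slice is balanced with probability at least $(\rho/8)^{\beta^2}\ge d^{-1/2}$. Therefore
\[
\E\,2^{-B}\le\big(1-\tfrac12d^{-1/2}\big)^{d/36}=o(1).
\]
Some fixed $v$ has success probability at most this average. \qed

\section{Conclusion}

On tensors of bounded coherence, the rank allowed by the guarantee of Driggs, Becker and Boyd-Graber has the best possible order. Among invariant norms, that guarantee can be reached only by approximating the atomic norm itself on tensors of polynomial size. Sums of matricized nuclear norms stop at rank $d^{1/3}$. Under the HPC conjecture, tractable invariant norms stop at $d^{1/2+o(1)}$.

Our lower bounds are asymptotic, and the tensors that witness them have components of very different magnitudes, which the coherence conditions allow. Theorems \ref{main} and \ref{thm:tract} say nothing about regularizers that are not invariant, or about nonconvex methods such as the factorized solver of \cite{DBB}. It remains open whether some polynomial-time algorithm recovers all of $\CC_r$ at nearly linear rank. We also do not know whether the factor $100$ in Theorem \ref{main} can be replaced by any constant greater than one.

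\end{document}
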